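\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetArgSty{textrm}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\SetKwInOut{Input}{Input}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hbv}{\hat{\mathbf{v}}}
\newcommand{\hv}{\hat{v}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rnd}[1]{\langle #1 \rangle}

\title{\bf Utilitarian Distortion with Strategic Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks
\maketitle

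\begin{abstract}
We consider \emph{single-winner voting} and \emph{one-sided matching} when the rankings of the agents are known, the predictions about their cardinal values are supplied by the agents themselves, and the mechanism can verify $q$ values per agent through exact queries. We ask how efficient a mechanism can be if supplying accurate predictions must be an ex post equilibrium. In both settings, we show that the optimal distortion of randomized mechanisms at this equilibrium is $1+\Theta(1/q)$. The upper bound holds for every $q\ge4$, for any number of agents and alternatives, and without normalization. The lower bound holds for unit-sum values once there are $128q$ alternatives. The distortion under arbitrary predictions can simultaneously be kept within a factor $O(q)$ of the best possible with $q$ queries. For matching, where we allow agents to stay unmatched, accuracy is a dominant strategy. There we also give a \emph{deterministic} dominant-strategy mechanism that uses $O(\eps^{-1}\log\eps^{-1})$ queries per agent and obtains, up to a factor $1+\eps$, the optimal welfare of the agents whose predictions are accurate, however wrong the other predictions are.
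\end{abstract}

\section{Introduction}

A ranking tells us which alternatives an agent prefers, but not by how much. The welfare that is lost because of this missing information is measured by the \emph{distortion} \citep{PR06,BCH15}, and it grows polynomially with the number of alternatives. One remedy is to let the mechanism learn a few exact values through \emph{queries} \citep{ABFV21}. Its limits are now well understood. For unrestricted valuations, constant distortion requires logarithmically many queries per agent, both for deterministic voting mechanisms \citep{CF24} and for randomized matching mechanisms \citep{AFV26}.

\citet{FKV25} proposed another remedy, based on the learning-augmented framework \citep{LV21}. They observed that the numbers elicited from agents should not be taken at face value, and treated them as a \emph{prediction} that accompanies the reliable rankings. A mechanism is then judged by its distortion when the prediction is accurate (\emph{consistency}) and when it is arbitrary (\emph{robustness}). They closed by asking what can be done in \emph{hybrid} settings, where some cardinal information is reliable and the rest is predicted.

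When a prediction comes from the agent that it describes, its accuracy is her choice. A mechanism with good consistency has to act on the predictions, and this gives the agents a reason to distort them. The consistency guarantee then describes a situation that we have no reason to expect. The hybrid setting offers a way out, because the reliable queries can be used to \emph{audit} the predictions. It is not clear that a few audits can be of much use, though. An inflated value for the winner is easy to detect, but an agent can also understate her value for any of the alternatives that did not win, and there are too many of these to check. We therefore ask:
\begin{quote}
If the rankings are known and only a few values of each agent can be verified, how close to the optimal welfare can a mechanism get while making it in the interest of the agents to supply accurate predictions?
\end{quote}

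\subsection{Our Contribution}

We call a mechanism \emph{truthful} if no agent can increase her expected value by an inaccurate prediction when the other predictions are accurate, and \emph{strategyproof} if this holds whatever the other predictions are. Our mechanisms use no money. We assume that the rankings and the answers to queries cannot be manipulated.

Our main result is that the optimal consistency of truthful randomized mechanisms with $q$ queries per agent is
\[
1+\Theta(1/q)
\]
in both voting and matching. Thus, a number of audits that does not depend on the size of the instance brings the welfare arbitrarily close to the optimum.

For voting, and for every $k\ge1$, we give a truthful mechanism with $k+3$ queries per voter and consistency $1+\frac{1}{2k+1}$ (Theorem~\ref{thm:voting:upper}). It maximizes a randomly weighted predicted welfare, and its only sanction against a voter who fails her audit is to disregard her prediction. Since the candidates and the values are arbitrary, the result applies to every finite social choice problem with known rankings. With consistency $1+1/k$, the robustness can be brought within a factor $2k+2$ of the distortion of any given mechanism that uses as many queries and no predictions (Theorem~\ref{thm:voting:robust}). Conversely, every truthful mechanism with $q$ queries has consistency $1+\Omega(1/q)$, already for two unit-sum voters and $128q$ candidates (Theorem~\ref{thm:voting:lower}).

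For matching, we allow agents to stay unmatched. The same consistency is then achieved by a strategyproof mechanism with $k+2$ queries (Theorem~\ref{thm:matching:upper}), and the rate is again optimal (Theorem~\ref{thm:matching:lower}). We then design a deterministic strategyproof mechanism with consistency $1+O(\eps)$ and $O(\eps^{-1}\log\eps^{-1})$ queries per agent, which is optimal up to the logarithmic factor. This mechanism also tolerates errors: on every input, it is within a factor $1+O(\eps)$ of the best matching of the agents whose predictions are accurate, without being told who they are (Theorem~\ref{thm:matching:det}). With $\ell+1$ further queries, for any $\ell\ge2$, a variant has consistency $1+O(\eps)$ and robustness $O(n^{1/\ell}/\eps)$ (Theorem~\ref{thm:matching:robust}).

Finally, we show that the rankings are needed. If they are unknown, then truthful voting mechanisms have consistency above $1.05$ unless the number of queries is linear in the number of candidates (Theorem~\ref{thm:no-rankings}).

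\subsection{Related Work and Discussion}

For deterministic mechanisms, unit-sum values and no queries, \citet{FKV25} obtained tight tradeoffs: consistency $\lambda m$ with robustness $m^3/\lambda$ for $m$ candidates and $\lambda\in[1,m]$, and consistency $1$ with robustness $n^2$ for matching $n$ agents given a full prediction. They did not consider incentives. In learning-augmented mechanism design \citep{ABG24,CKST24}, the agents are strategic but the prediction comes from an outside source.

A mechanism that uses only rankings and queries is trivially strategyproof in our sense, so these mechanisms are the natural baseline. For unrestricted valuations and constant $q$, the optimal deterministic distortion is $\Theta(m^{1/q})$ in voting and $\Theta(n^{1/q})$ in matching \citep{ABFV22,ABFV24,ES25}. Recently, \citet{AFV26} achieved distortion $1+\eps$ in voting and $2+\eps$ in matching with logarithmically many queries. They also showed that the optimal randomized distortion of matching with constantly many queries is $\Theta(\log n/\log\log n)$. If nothing is known or verifiable, then truthful mechanisms lose a polynomial factor in both settings \citep{FM14,FFZ14}.

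Verification has a long history in mechanism design \citep{GL86,CESY12}, including the allocation of a single good without money \citep{BDL14,MZ17}. Two papers are closest to ours. \citet{FTZ16} obtain near-optimal welfare in voting by verifying logarithmically many \emph{agents}, and we borrow from them the sanction of ignoring a liar. Their mechanisms need no rankings and provide dominant strategies, with exact truthfulness coming at the price of a null outcome or an additive error. However, one verification in their model certifies all $m$ values of an agent, which rules out the hidden understatements that are our main difficulty. \citet{FKV17} verify only the value of the allocated bundle in combinatorial auctions. Their greedy mechanism gives a $2$-approximation for matching (see also \citealp{DG10}), and they show that randomized mechanisms for combinatorial auctions cannot beat $1.09$ in that model.

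Our proofs use several known tools. The envelope identity in Lemma~\ref{lem:audit} underlies the payment formulas of \citet{Mye81} and \citet{AT01}, and \citet{BKS15} rescale bids at random in order to compute payments. Locating value thresholds in a ranking is due to \citet{ABFV21}. Our deterministic mechanism combines successive augmentations, as in the Hungarian method, with the idea that an edge matters only at a few scales \citep{DP14}. The new ingredients are the choice of what to audit and the proofs that so few audits suffice.

\section{Preliminaries}

There is a set $N$ of $n$ agents and a set $A$ of alternatives. Agent $i$ has a \emph{valuation} $v_i:A\to\mathbb{R}_{\ge0}$ and a strict \emph{ranking} $\succ_i$. The valuation is \emph{consistent} with the ranking: $x\succ_i y$ implies $v_i(x)\ge v_i(y)$. We write $\bv=(v_i)_{i\in N}$ and ${\succ}=(\succ_i)_{i\in N}$.

In \emph{voting}, the alternatives are $m$ candidates, and an outcome is one of them. In \emph{one-sided matching}, the alternatives are $n$ items, and an outcome is a possibly partial matching $\mu$. Here $v_i(\mu)=v_i(\mu(i))$ if $i$ is matched and $v_i(\mu)=0$ otherwise. The \emph{social welfare} of an outcome $x$ is $\SW(x|\bv)=\sum_{i}v_i(x)$, and $\OPT(\bv)$ is its maximum.

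Our upper bounds need no normalization. In our lower bounds, all valuations have the same total, so they become unit-sum after a common rescaling.

\subsection{Mechanisms with Predictions and Queries}

A mechanism $\mech$ receives $\succ$ and a profile $\hbv$ of \emph{predictions}, where each $\hv_i$ is a valuation consistent with $\succ_i$. The prediction of $i$ is \emph{accurate} if $\hv_i=v_i$. A \emph{query} to agent $i$ about an alternative $x$ returns the true value $v_i(x)$; it should be thought of as an inspection. A \emph{$q$-query mechanism} makes at most $q$ queries per agent, possibly adaptively, on every input and for every realization of its randomness. Its outcome is denoted by $\mech(\succ,\hbv;\bv)$. With the convention $0/0=1$, we define
\[
\text{consistency}(\mech)=\sup_{\succ,\bv}\frac{\OPT(\bv)}{\E[\SW(\mech(\succ,\bv;\bv)|\bv)]},
\qquad
\text{robustness}(\mech)=\sup_{\succ,\bv,\hbv}\frac{\OPT(\bv)}{\E[\SW(\mech(\succ,\hbv;\bv)|\bv)]}.
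\]
For a mechanism that ignores the predictions, the two coincide and are called its \emph{distortion}.

\subsection{Strategic Predictions}

Agent $i$ chooses $\hv_i$ before the mechanism draws its randomness. The mechanism is \emph{strategyproof} if, for all $\succ$, $\bv$, $\hbv$ and $i$,
\[
\E\big[v_i(\mech(\succ,(v_i,\hbv_{-i});\bv))\big]\ \ge\ \E\big[v_i(\mech(\succ,(\hv_i,\hbv_{-i});\bv))\big].
\]
It is \emph{truthful} if this inequality holds whenever $\hbv_{-i}=\bv_{-i}$, that is, if accurate predictions form an ex post equilibrium. The consistency of a truthful mechanism is its distortion at this equilibrium.

\section{Voting with Strategic Predictions}\label{sec:voting}

\subsection{A Near-Optimal Truthful Mechanism}

Fix an integer $k\ge1$. For a vector $\beta$ of non-negative weights, let $w(\beta)$ be the candidate that maximizes $\sum_i\beta_i\hv_i(x)$, with ties broken by a fixed order. Our mechanism draws a weight $\alpha_i$ from $[k,k+1]$ for each voter, and takes $w(\alpha)$ as the tentative winner. For voter $i$, let
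\[
W_i(t)=\max_{x}\Big(t\,\hv_i(x)+\sum_{j\ne i}\alpha_j\hv_j(x)\Big).
\]
Given the other weights, her expected predicted value for the tentative winner is $W_i(k+1)-W_i(k)$. Hence, although she reports $m$ numbers, she has essentially two ways to gain. She can overstate $W_i(k+1)$, which one query detects. Or she can understate $W_i(k)$ by concealing her value for some candidate. We do not know which candidate that is, but concealing it pays only if it is worth less to her than $W_i(k+1)-W_i(k)$. We therefore place $k$ random thresholds below this quantity, and use her ranking to test each of them with one query. See Mechanism~\ref{mech:weights}.

\begin{algorithm}[ht]
\caption{}
\label{mech:weights}
\Input{Ordinal profile $\succ$, predictions $\hbv$, integer $k\ge1$}
Draw $\alpha_1,\ldots,\alpha_n\in[k,k+1]$ and $\sigma\in(0,1]$ uniformly and independently\;
\For{each voter $i$}{
  $z_i\gets\hv_i(w(0,\alpha_{-i}))$ and $h_i\gets W_i(k+1)-W_i(k)$\;
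  $Q_i\gets\{w(\alpha),\ w(0,\alpha_{-i}),\ w(k+1,\alpha_{-i})\}$\;
  \For{$r=1,\ldots,k$}{
    $\theta_r\gets z_i+(r-1+\sigma)(h_i-z_i)/k$\;
    Add to $Q_i$ the $\succ_i$-highest candidate $x$ with $\hv_i(x)<\theta_r$, if there is one\;
  }
  Query $i$ about all of $Q_i$; she \emph{fails} if some answer differs from her prediction\;
  $\beta_i\gets0$ if $i$ fails, and $\beta_i\gets\alpha_i$ otherwise\;
}
\Return $w(\beta)$\;
\end{algorithm}

The following lemma shows that the risk of being caught offsets the gain. We state it for a single agent and an abstract set of outcomes, so that we can reuse it for matching.

\begin{lemma}\label{lem:audit}
Let $X$ be a finite ranked set, let $v,\hv:X\to\mathbb{R}_{\ge0}$ be consistent with the ranking, and let $g:X\to\mathbb{R}$. Define
\[
U(t)=\max_{x}\big(t\,v(x)+g(x)\big)\qquad\text{and}\qquad W(t)=\max_x\big(t\,\hv(x)+g(x)\big).
\]
Let $x^0$ be any maximizer of $g$. For $t>0$, let $x^t$ attain $W(t)$, with ties broken by a fixed order. Put $z=\hv(x^0)$ and $h=W(k+1)-W(k)$. Draw $\alpha\in[k,k+1]$ and $\sigma\in(0,1]$ uniformly and independently, and let $\theta_r=z+(r-1+\sigma)(h-z)/k$ for $r\in[k]$. Let $Q$ consist of $x^\alpha$, $x^0$, $x^{k+1}$, and the highest-ranked element of each non-empty set $\{x:\hv(x)<\theta_r\}$.

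Define the payoff to be $v(x^\alpha)$ if $v$ and $\hv$ agree on $Q$, and $v(x^0)$ otherwise. Then the expected payoff is at most $T=U(k+1)-U(k)$, with equality when $\hv=v$.
\end{lemma}

\begin{proof}
Since $W$ is a maximum of finitely many affine functions, $W'(t)=\hv(x^t)$ for all but finitely many $t>0$. Hence,
\begin{equation}\label{eq:envelope}
\E[\hv(x^\alpha)]=\int_k^{k+1}W'(t)\,dt=h.
\end{equation}
For $\hv=v$, this is the claimed equality.

For $t>0$, we have $t\,\hv(x^t)+g(x^t)\ge t\,\hv(x^0)+g(x^0)$ and $g(x^t)\le g(x^0)$. So $\hv(x^t)\ge z$, and thus $h\ge z$. Let $y$ attain $U(k)$. The same argument gives $v(y)\ge v(x^0)$. Since also $U(k+1)\ge U(k)+v(y)$, we have
\begin{equation}\label{eq:T}
T\ge v(y)\ge v(x^0).
\end{equation}
If $v$ and $\hv$ differ at $x^0$ or at $x^{k+1}$, the payoff is always $v(x^0)$, and we are done by \eqref{eq:T}. So suppose that they agree at both. Then
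\begin{equation}\label{eq:top}
v(x^0)=z\qquad\text{and}\qquad U(k+1)\ge W(k+1).
\end{equation}

Let $P$ be the probability that $v$ and $\hv$ differ at one of the elements selected by the thresholds. This event depends only on $\sigma$. When it occurs, the payoff is $z$. When it does not, the payoff is either $v(x^\alpha)=\hv(x^\alpha)$ or $z\le\hv(x^\alpha)$. By independence and \eqref{eq:envelope}, the expected payoff is at most
\begin{equation}\label{eq:liar}
h-P\cdot(h-z).
\end{equation}
If $T\ge h$, we are done. So suppose that $T<h$; by \eqref{eq:T}, this implies $v(y)<h$.

Let $c=\max\{\hv(y),z\}$. We have $W(k)\ge k\,\hv(y)+g(y)$ and $W(k)\ge kz+g(x^0)\ge kz+g(y)$. Therefore, $W(k)\ge kc+g(y)=U(k)-k(v(y)-c)$. Together with \eqref{eq:top}, this gives
\begin{equation}\label{eq:gain}
T\ge h-k\,(v(y)-c).
\end{equation}
As $T<h$, the interval $I=(c,v(y)]$ is non-empty, and it is contained in $(z,h)$.

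Suppose that $\theta_r\in I$ for some $r$. Then $\hv(y)<\theta_r$, so this threshold selects an element $x$ that is ranked at least as high as $y$. It satisfies $v(x)\ge v(y)\ge\theta_r>\hv(x)$, so $v$ and $\hv$ differ at $x$. The thresholds are the points in $(z,h]$ of a uniformly shifted arithmetic progression with step $(h-z)/k$. Consequently,
\[
P\ge\min\Big\{1,\ \frac{k\,(v(y)-c)}{h-z}\Big\}.
\]
By \eqref{eq:liar}, the expected payoff is at most $\max\{z,\ h-k(v(y)-c)\}$. This is at most $T$ by \eqref{eq:T}, \eqref{eq:top} and \eqref{eq:gain}.
\end{proof}

\begin{theorem}\label{thm:voting:upper}
For every $k\ge1$, Mechanism~\ref{mech:weights} is a truthful $(k+3)$-query mechanism with consistency at most $1+\frac{1}{2k+1}$. When the predictions are accurate, every candidate that it can return has welfare at least $\frac{k}{k+1}\OPT(\bv)$.
\end{theorem}

\begin{proof}
Clearly, $|Q_i|\le k+3$. For truthfulness, fix a voter $i$ and the weights $\alpha_{-i}$, and suppose that the other predictions are accurate. No other voter fails, so the winner is $w(0,\alpha_{-i})$ if $i$ fails and $w(\alpha)$ otherwise. Her value for the winner is therefore the payoff of Lemma~\ref{lem:audit} with $X=A$, $g=\sum_{j\ne i}\alpha_j\hv_j$ and $x^0=w(0,\alpha_{-i})$. The bound $T$ does not depend on $\hv_i$, and it is attained by $\hv_i=v_i$. Averaging over $\alpha_{-i}$ proves truthfulness.

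If all predictions are accurate, the winner is $w=w(\alpha)$. For an optimal candidate $o$,
\[
(k+1)\cdot\SW(w|\bv)\ \ge\ \sum_i\alpha_iv_i(w)\ \ge\ \sum_i\alpha_iv_i(o).
\]
The last sum is always at least $k\cdot\OPT(\bv)$, and its expectation is $(k+\frac12)\cdot\OPT(\bv)$. Both bounds follow.
\end{proof}

The queries of Mechanism~\ref{mech:weights} do not depend on each other's answers, and the mechanism solves only $O(n)$ weighted welfare maximization problems. To protect it against arbitrary predictions, we use the mixing argument noted by \citet{FKV25}.

\begin{theorem}\label{thm:voting:robust}
Suppose that some $(k+3)$-query voting mechanism $\mathcal{B}$ without predictions has distortion $D$. Then there is a truthful $(k+3)$-query mechanism with consistency at most $1+1/k$ and robustness at most $(2k+2)D$.
\end{theorem}

\begin{proof}
Run $\mathcal{B}$ with probability $\frac{1}{2k+2}$, and Mechanism~\ref{mech:weights} otherwise. The predictions do not affect $\mathcal{B}$, so the mixture is truthful. Its robustness is at most $(2k+2)D$, and its consistency is at most $\big(\frac{2k+2}{2k+1}\big)^2\le1+\frac1k$.
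\end{proof}

Any $q$-query mechanism with robustness $R$ yields one without predictions that has distortion at most $R$: always give it the uniform prediction. So, for fixed $k$, the robustness obtained from an optimal $\mathcal{B}$ is best possible up to a constant factor.

\subsection{A Matching Lower Bound}

We now show that a loss of order $1/q$ is unavoidable, whatever the sanctions and however the queries are chosen. Fix $q\ge1$ and let $K=128q$. Consider an agent who ranks $K$ alternatives as $x_K\succ\cdots\succ x_1$, followed by all the others, for which she has value $0$. Her \emph{base} valuation is $u^0(x_t)=t$. For $j\in[8q]$, the valuation $u^j$ agrees with $u^0$ except that
\[
u^j(x_{2j})=2j+1\qquad\text{and}\qquad u^j(x_{2j-1})=2j-2.
\]
All these valuations are consistent with her ranking and have total $H=K(K+1)/2$. The next lemma applies to both settings; in voting, an agent \emph{receives} the winner.

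\begin{lemma}\label{lem:mimic}
Consider a truthful $q$-query mechanism, an agent as above, and any fixed distribution over the valuations of the other agents. Under accurate predictions, let $U$ be her expected value when her valuation is $u^0$, and let $p_j$ be the probability that she receives $x_{2j}$ when it is $u^j$. Then
\[
\frac{1}{8q}\sum_{j=1}^{8q}p_j\ \le\ \frac54+\frac2K-\frac UK.
\]
\end{lemma}

\begin{proof}
In the execution where her valuation and her prediction are both $u^0$, let $\pi_j$ be the probability that she is queried about $x_{2j-1}$ or $x_{2j}$. These pairs are disjoint, so $\sum_j\pi_j\le q$.

Now let her valuation be $u^j$. If she submits $u^0$, then the execution with the same randomness is unchanged, unless one of these two alternatives is queried. Since $u^j\ge u^0-1$ and all values lie in $[0,K]$, her expected value is at least $U-K\pi_j-1$. If she submits $u^j$, her expected value is at most $(2j+1)+(1-p_j)K\le K/8+1+(1-p_j)K$. By truthfulness,
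\[
(1-p_j)K\ \ge\ U-K\pi_j-K/8-2.
\]
The claim follows by averaging over $j$, since the average of the $\pi_j$ is at most $1/8$.
\end{proof}

\begin{theorem}\label{thm:voting:lower}
For $q\ge1$ and $m\ge128q$, every truthful randomized $q$-query voting mechanism has consistency $1+\Omega(1/q)$, even for two voters with unit-sum valuations.
\end{theorem}

\begin{proof}
Let $v_1(x_t)=t$ and $v_2(x_t)=K+1-t$ for $t\in[K]$, and let both voters have value $0$ for any other candidate. The optimal welfare is $K+1$. If the expected welfare under accurate predictions is below $K$, the consistency exceeds $1+1/K$. Otherwise, one of the voters has expected value at least $K/2$. By renaming voters and candidates, we may assume that it is voter~$1$.

Lemma~\ref{lem:mimic} gives a $j$ with $p_j\le3/4+2/K\le7/8$. Change the valuation of voter~$1$ to $u^j$. Then $x_{2j}$ has welfare $K+2$, and every other candidate has welfare at most $K+1$. Under accurate predictions, the expected welfare is at most $K+2-1/8$. Hence, the consistency is at least $1+\frac{1}{8(K+2)}$.
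\end{proof}

\section{One-sided Matching with Strategic Predictions}\label{sec:matching}

In matching, an agent can be sanctioned without affecting anyone else, by leaving her unmatched. This makes dominant strategies possible.

\subsection{Randomized Mechanisms}

\begin{theorem}\label{thm:matching:upper}
For every $k\ge1$, there is a polynomial-time strategyproof $(k+2)$-query matching mechanism with consistency at most $1+\frac{1}{2k+1}$. If some $(k+2)$-query matching mechanism without predictions has distortion $D$, then there is also a strategyproof $(k+2)$-query mechanism with consistency at most $1+1/k$ and robustness at most $(2k+2)D$.
\end{theorem}

\begin{proof}
Run Mechanism~\ref{mech:weights} with the partial matchings as candidates. Agent $i$ ranks them by the item that she receives, with being unmatched last and ties broken arbitrarily. A query about a matching is a query about her item in it, and a threshold $\theta$ selects her highest-ranked item with predicted value below $\theta$, if there is one. We make two changes. First, we set $z_i=0$ and omit $w(0,\alpha_{-i})$ from $Q_i$. Second, we return $w(\alpha)$ with the agents that fail left unmatched. This takes $k+2$ queries per agent and $2n+1$ maximum-weight matching computations. The consistency bound is proved as in Theorem~\ref{thm:voting:upper}.

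Fix an agent $i$, arbitrary predictions $\hbv_{-i}$, and the weights $\alpha_{-i}$. What $i$ receives does not depend on which other agents fail. The function $g=\sum_{j\ne i}\alpha_j\hv_j$ has a maximizer $x^0$ that leaves $i$ unmatched, and so $v_i(x^0)=\hv_i(x^0)=0$. With this choice, her value is the payoff of Lemma~\ref{lem:audit}. This proves strategyproofness. The second claim follows by mixing, as in Theorem~\ref{thm:voting:robust}.
\end{proof}

For example, the one-query mechanism of \citet[Corollary~3.7]{AFV26} has distortion $O(\log n/\log\log n)$, which gives robustness $O(k\log n/\log\log n)$.

For the lower bound, changing the valuation of a single agent no longer suffices, because her share of the welfare is too small. We perturb a constant fraction of the agents at random.

\begin{theorem}\label{thm:matching:lower}
For $q\ge1$ and $n\ge128q$, every truthful randomized $q$-query matching mechanism has consistency $1+\Omega(1/q)$, even for unit-sum valuations.
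\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:mimic}. There are $K$ \emph{core} agents, all with the ranking $x_K\succ\cdots\succ x_1$ at the top. Let $\delta=1/512$. Independently, each core agent has valuation $u^0$ with probability $1-\delta$. Otherwise she is \emph{special}, and has valuation $u^j$ for a uniformly random $j\in[8q]$. If $n>K$, all remaining agents have value $H$ for one common additional item and $0$ for the rest. Let $H'=H$ in this case, and $H'=0$ if $n=K$. All predictions are accurate, and expectations are over the valuations and the mechanism.

Give $x_{2j}$ to every special agent who is the only one with valuation $u^j$, and complete the matching of the core agents to $x_1,\ldots,x_K$ arbitrarily. Relative to $u^0$, each such agent gains $1$, and every other special agent loses at most $1$. A special agent shares her valuation with probability at most $K\delta/(8q)=1/32$. Hence,
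\begin{equation}\label{eq:opt}
\E[\OPT]\ \ge\ H+H'+\tfrac{15}{16}\,\delta K.
\end{equation}

Let $\SW$ be the welfare of the mechanism and $\Delta=\E[\OPT]-\E[\SW]$. We claim that $\Delta\ge\delta K/16$, and we may assume that $\Delta<K/2$. Let $\bar U$ be the average over the core agents of the quantity $U$ in Lemma~\ref{lem:mimic}. Let $\bar p$ be the average of $p_j$ over the core agents and all $j$. By \eqref{eq:opt}, and since no core agent has a value above $K$,
\[
H'+K^2/2\ \le\ \E[\SW]\ \le\ H'+K\bar U+\delta K^2.
\]
So $\bar U\ge(1/2-\delta)K$, and Lemma~\ref{lem:mimic} gives $\bar p\le3/4+2/K+\delta\le7/8$.

In any matching, item $x_t$ contributes at most $t$ to the welfare, plus $1$ if $t=2j$ and its recipient has valuation $u^j$. Therefore, $\E[\SW]\le H+H'+\delta K\bar p$, and the claim follows from \eqref{eq:opt}. Since $\E[\SW]\le2K^2$, the consistency is at least
\[
\frac{\E[\OPT]}{\E[\SW]}\ \ge\ 1+\frac{\delta}{32K}.\qedhere
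\]
\end{proof}

\subsection{A Deterministic Mechanism}

In the mechanism above, an inaccurate prediction can take an item away from an accurate agent, and the item is then wasted. Our deterministic mechanism avoids this by auditing each agent \emph{before} she affects anyone else. With few queries, it can verify her values only within a bounded range of scales. Her prediction determines when she is audited, and hence which range is used.

Fix $\eps\in(0,1/10]$. Let $L=\lceil\log_{1+\eps}(1/\eps)\rceil$ and $\Gamma=(1+\eps)^L\ge1/\eps$. A \emph{level} is an integer power of $1+\eps$, and $\rnd{a}$ is the largest level that is at most $a>0$. The mechanism also takes a \emph{reserve} matching $\rho$, which does not depend on the predictions. It is needed only for robustness, and may be taken to be empty on a first reading. An item is \emph{allowed} for agent $i$ if she is unmatched in $\rho$, or ranks it at least as high as $\rho(i)$. We use the following notions.

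\begin{itemize}
\item \emph{Edges.} Initially, the set $E_i$ contains an edge $(i,x)$ of weight $\rnd{\hv_i(x)}$ for each allowed item $x$ with $\hv_i(x)>0$. The \emph{window} of $i$ at level $\tau$ consists of the edges of $E_i$ with weight in $[\tau/\Gamma,\tau\Gamma]$.

\item \emph{Gains.} The mechanism maintains a graph $G$ that consists of one window for each admitted agent. Let $F(G)$ be the maximum weight of a matching in $G$. The \emph{gain} at level $\tau$ of an agent who has not been admitted is the increase in $F(G)$ if her window at $\tau$ is added.

\item \emph{Audits.} Agent $i$ \emph{passes the audit} at level $\tau$ if $\{x:\hv_i(x)\ge\theta\}=\{x:v_i(x)\ge\theta\}$ for each of the $4L+2$ levels $\theta\in[\tau/\Gamma,(1+\eps)\tau\Gamma^3]$. Both sets are prefixes of her ranking. So it suffices to query the last item in the predicted prefix and the first item outside it, when these exist.

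\item \emph{Demotion.} To \emph{demote} $i$ is to replace $E_i$ by the single edge $(i,\rho(i))$ of weight $\rnd{v_i(\rho(i))}$. If she is unmatched in $\rho$, or $v_i(\rho(i))=0$, then $E_i$ becomes empty.
\end{itemize}

\begin{algorithm}[ht]
\caption{}
\label{mech:windows}
\Input{Ordinal profile $\succ$, predictions $\hbv$, parameter $\eps$, reserve matching $\rho$}
$G\gets\varnothing$; all agents are \emph{pending}\;
\For{each agent $i$ matched in $\rho$}{
  Query $v_i(\rho(i))$, and demote $i$ if the answer differs from $\hv_i(\rho(i))$\;
}
\For{each level $\tau$, in decreasing order}{
  \While{some pending agent has gain at least $\tau$}{
    $i\gets$ the pending agent with the largest gain, with ties broken by index\;
    \eIf{$i$ has been demoted, or else passes the audit at $\tau$}{
      Admit $i$: add her window at $\tau$ to $G$; she is no longer pending\;
    }{
      Demote $i$; she remains pending\;
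    }
  }
}
\Return a maximum-weight matching of $G$, chosen by a fixed rule\;
\end{algorithm}

See Mechanism~\ref{mech:windows}. An agent can have gain at least $\tau$ only through an edge with weight in $[\tau,\tau\Gamma]$. Hence, only $O(n^2L)$ levels need to be visited, and the running time is polynomial. Each agent is audited at most once, so she is queried at most $8L+5$ times. During the main loop, the sets $E_i$ only shrink and the remaining edges keep their weights. Every edge $(i,x)$ of $G$ has weight $\rnd{v_i(x)}$, and an accurate agent is never demoted.

We first show that admission guarantees an item.

\begin{lemma}\label{lem:matched}
Every admitted agent is matched in the output of Mechanism~\ref{mech:windows}.
\end{lemma}

\begin{proof}
Suppose that $s$ agents are admitted, at levels $\tau_1\ge\cdots\ge\tau_s$. Let $G_r$ be the graph after $r$ admissions, so that $F(G_r)-F(G_{r-1})\ge\tau_r>0$. Let $f_r$ be the maximum weight of a matching of $G_s$ with at most $r$ edges. We prove by induction that $F(G_r)=f_r$. This implies $f_s>f_{s-1}$, and thus the lemma.

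The case $r=0$ is trivial. Assume the claim up to some $r<s$, and let $M$ be a maximum-weight matching of $G_r$. It has exactly $r$ edges, because $f_r>f_{r-1}$ if $r\ge1$. Let $M'$ attain $f_{r+1}$. It has exactly $r+1$ edges, because
\[
f_{r+1}\ge F(G_{r+1})\ge f_r+\tau_{r+1}.
\]
Some component $C$ of $M\triangle M'$ is therefore an augmenting path for $M$. The matching $M'\triangle C$ has $r$ edges, and so has weight at most $f_r$. The weights of $M\triangle C$ and $M'\triangle C$ sum to $f_r+f_{r+1}$, so $M\triangle C$ has weight at least $f_{r+1}$.

The matching $M\triangle C$ consists of a matching of $G_r$ and one edge $e$ of an agent $i$ who is not among the first $r$ admitted agents. The weight of $e$ is at least $f_{r+1}-f_r\ge\tau_{r+1}$. It is at most $\tau_{r+1}\Gamma$, since $i$ is admitted at a level of at most $\tau_{r+1}$. So, just before admission $r+1$, agent $i$ was pending with $e$ in her window, and her gain was at least $f_{r+1}-f_r$. The admitted agent had the largest gain, which shows that $F(G_{r+1})\ge f_{r+1}$.
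\end{proof}

\begin{lemma}\label{lem:sp}
Mechanism~\ref{mech:windows} is strategyproof.
\end{lemma}

\begin{proof}
Fix an agent $i$, and the valuations and predictions of the others. Consider the execution without $i$, and call each evaluation of the while-condition in it a \emph{moment}. Until $i$ is admitted, the other agents are treated exactly as in that execution. Say that $i$ is \emph{eligible} at a moment if the mechanism would select her there. Given the moment, this depends only on her window, and she remains eligible if edges are added to it. With an accurate prediction, she is admitted at the first moment at which she is eligible.

Now consider any prediction $\hv_i$. If she is never admitted, her value is $0$. Otherwise, she is admitted at some moment $t$ and level $\tau$.

\medskip\noindent
{\bf Case 1: She is admitted after being demoted.}
She then receives $\rho(i)$. With an accurate prediction, $E_i$ contains the edge $(i,\rho(i))$ with the same weight. So she is admitted at $t$ or earlier. By Lemma~\ref{lem:matched}, she receives an allowed item, which is worth at least $v_i(\rho(i))$ to her.

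\medskip\noindent
{\bf Case 2: She passes the audit.}
Then $t$ is the first moment at which she is eligible under $\hv_i$. The audit certifies that her windows under $\hv_i$ and under $v_i$ have the same edges and weights at every level in $[\tau,\tau\Gamma^2]$. With an accurate prediction, she is therefore admitted either at $t$, or at a level $\tau'\ge(1+\eps)\tau\Gamma^2$. In the first case, the final graph and the output are the same under both predictions. In the second case, Lemma~\ref{lem:matched} gives her an item of value at least $\tau'/\Gamma\ge(1+\eps)\tau\Gamma$. Under $\hv_i$, she receives an item $x$ with $\rnd{v_i(x)}\le\tau\Gamma$, which is worth less than that.
\end{proof}

For the welfare analysis, we use a theorem of \citet{Sha62}: in the assignment problem, vertices on the same side are substitutes, and vertices on opposite sides are complements. Write $G-J$ for the graph $G$ without the items in $J$, and let $c_G(x)=F(G)-F(G-\{x\})$. The two properties give, respectively:
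\begin{enumerate}
\item[(S1)] $F(G)-F(G-J)\ge\sum_{x\in J}c_G(x)$ for every set $J$ of items;
\item[(S2)] $c_G(x)$ does not decrease when a new agent and her edges are added to $G$.
\end{enumerate}

\begin{lemma}\label{lem:welfare}
Let $\mu$ be a matching in which every pair either belongs to $\rho$, or consists of an accurate agent and an item allowed for her. Then the output of Mechanism~\ref{mech:windows} has welfare at least $\SW(\mu|\bv)/(1+4\eps)$.
\end{lemma}

\begin{proof}
Discard the pairs of value $0$. Every remaining pair $(i,x)$ of $\mu$ belongs to $E_i$ throughout the main loop, with weight $\omega(i,x)=\rnd{v_i(x)}$. Let $G$ be the final graph. Let $\tau(i)$ be the level at which $i$ is admitted, with $\tau(i)=0$ if she never is. Partition $\mu$ into the edges $\mu_{\mathrm{lo}}$ with $\omega(i,x)<\tau(i)/\Gamma$, the edges $\mu_{\mathrm{hi}}$ with $\omega(i,x)>\tau(i)\Gamma$, and the remaining edges $\mu_G$, which lie in $G$.

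The admission of $i$ increases $F$ by at least $\tau(i)$. Hence,
\[
\omega(\mu_{\mathrm{lo}})\le\eps\sum_i\tau(i)\le\eps F(G).
\]

Next, let $(i,x)\in\mu_{\mathrm{hi}}$, and consider the level $\tau=\omega(i,x)/\Gamma>\tau(i)$. Let $G'$ be the graph when the while-loop for $\tau$ ends. At that point, $i$ is pending, $(i,x)$ is in her window, and her gain is less than $\tau$. Her gain is at least $\omega(i,x)-c_{G'}(x)$. So, by (S2),
\[
c_G(x)\ \ge\ c_{G'}(x)\ >\ \omega(i,x)-\tau\ \ge\ (1-\eps)\,\omega(i,x).
\]
Let $J$ be the set of items in $\mu_{\mathrm{hi}}$. Since $\mu_G$ is a matching of $G-J$, (S1) gives $F(G)\ge\omega(\mu_G)+(1-\eps)\,\omega(\mu_{\mathrm{hi}})$. Altogether, using $\eps\le1/10$,
\[
\SW(\mu|\bv)\ \le\ (1+\eps)\,\omega(\mu)\ \le\ (1+\eps)\Big(\frac{1}{1-\eps}+\eps\Big)F(G)\ \le\ (1+4\eps)F(G).
\]
The weights in $G$ are at most the true values, so the output has welfare at least $F(G)$.
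\end{proof}

\subsubsection*{Prediction Error and Robustness}

Let $\OPT_{\mathrm{acc}}(\bv,\hbv)$ be the maximum welfare of a matching that uses only agents with accurate predictions. We define the \emph{prediction error} as
\[
\eta=\frac{\OPT(\bv)}{\OPT_{\mathrm{acc}}(\bv,\hbv)}.
\]
It depends on which predictions are wrong, but not on how wrong they are.

\begin{theorem}\label{thm:matching:det}
For every $\eps\in(0,1/10]$, Mechanism~\ref{mech:windows} with $\rho=\varnothing$ is deterministic and strategyproof, runs in polynomial time, and makes $O(\eps^{-1}\log\eps^{-1})$ queries per agent. On every input, its welfare is at least $\OPT_{\mathrm{acc}}(\bv,\hbv)/(1+4\eps)$. In particular, it is within a factor $(1+4\eps)\eta$ of the optimum, and its consistency is at most $1+4\eps$.
\end{theorem}

\begin{proof}
We have already bounded the queries and the running time, and strategyproofness is Lemma~\ref{lem:sp}. All items are allowed, so Lemma~\ref{lem:welfare} applies to a best matching of the accurate agents.
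\end{proof}

This bound is void if every prediction is wrong. We cannot simply switch to a matching found by queries when the audits fail, since an agent who prefers that matching would fail on purpose. Instead, we commit in advance to a small part of it. We use the following result \citep[Theorem~3.3]{AFV26}: for every $\ell\ge2$, there is a deterministic $\ell$-query matching mechanism without predictions whose distortion, for unrestricted valuations, is at most $2+n^{1/\ell}$.

\begin{theorem}\label{thm:matching:robust}
For every $\eps\in(0,1/10]$ and integer $\ell\ge2$, there is a deterministic strategyproof matching mechanism that makes $\ell+O(\eps^{-1}\log\eps^{-1})$ queries per agent, and whose welfare on every input is at least
\[
\frac{\OPT(\bv)}{1+4\eps}\cdot\max\Big\{\frac1\eta-2\eps,\ \frac{\eps}{2+n^{1/\ell}}\Big\}.
\]
In particular, it has consistency at most $1+8\eps$ and robustness $O(n^{1/\ell}/\eps)$.
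\end{theorem}

\begin{proof}
Compute a matching $\nu$ with the $\ell$-query mechanism, and query every agent about her item in $\nu$. Let $V=\SW(\nu|\bv)$, so that $\OPT(\bv)/(2+n^{1/\ell})\le V\le\OPT(\bv)$. We distinguish two cases. The predictions do not affect which one applies.

\medskip\noindent
{\bf Case 1: $v_i(\nu(i))<\eps V$ for every agent $i$.}
Add pairs of $\nu$ to $\rho$ in the order of the agents until their total value reaches $\eps V$. Then $\eps V\le\SW(\rho|\bv)\le2\eps V$. Run Mechanism~\ref{mech:windows} with this reserve; it is strategyproof by Lemma~\ref{lem:sp}.

Lemma~\ref{lem:welfare} applies to $\rho$. It also applies to a best matching of the accurate agents, once we delete the pairs whose item is not allowed. A deleted pair of agent $i$ is worth at most $v_i(\rho(i))$. So the remaining pairs are worth at least $\OPT_{\mathrm{acc}}(\bv,\hbv)-2\eps V$.

\medskip\noindent
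{\bf Case 2: $v_i(\nu(i))\ge\eps V$ for some agent $i$.}
Take the first such agent, and query her top $\kappa=\min\{n,\lceil1/\eps\rceil\}$ items. Let $v'_i$ agree with $v_i$ on these items and be $0$ elsewhere. Run Mechanism~\ref{mech:windows} with $\rho=\varnothing$, using $v'_i$ as both her valuation and her prediction; this requires no further queries to her. Her own prediction is ignored, and Lemma~\ref{lem:sp} applies to all other agents. So the mechanism is strategyproof.

Since $v'_i\le v_i$, it suffices to bound the welfare in the modified instance, where $i$ is accurate. Matching her to her top item yields at least $\eps V$. Next, take a best matching of the accurate agents of the original instance. If it gives $i$ an item outside her top $\kappa$, then one of her top $\kappa$ items contributes at most an $\eps$ fraction of its welfare. Reassigning that item to $i$ does not decrease her value. So the modified instance has a matching of accurate agents worth at least $(1-\eps)\OPT_{\mathrm{acc}}(\bv,\hbv)$.

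\medskip
In both cases, Lemma~\ref{lem:welfare} shows that the welfare is at least
\[
\frac{1}{1+4\eps}\cdot\max\big\{\OPT_{\mathrm{acc}}(\bv,\hbv)-2\eps\,\OPT(\bv),\ \eps V\big\},
\]
which gives the stated bound. Finally, $(1+4\eps)/(1-2\eps)\le1+8\eps$.
\end{proof}

\section{Conclusion and Open Problems}

We have shown that, when the rankings are known, $\Theta(1/\eps)$ verified values per agent are necessary and sufficient for a randomized mechanism to elicit accurate predictions and achieve distortion $1+\eps$, in both voting and matching. Several questions remain. Our voting mechanism is randomized, and accuracy is an equilibrium but need not be a dominant strategy; we make no claim about its other equilibria. Can near-optimal voting with constantly many queries be made deterministic, or strategyproof? For deterministic matching, is the factor $\log\eps^{-1}$ necessary? It would also be useful to handle audits that are only approximately correct.

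Another direction is to give up the known rankings, so that a mechanism receives only the predictions and an agent may submit any valuation. We end by showing that near-optimal welfare is then out of reach.

\begin{theorem}\label{thm:no-rankings}
If the rankings are unknown and $m\ge200(q+1)$, then every truthful randomized $q$-query voting mechanism has consistency greater than $1.05$, even for two voters with unit-sum valuations.
\end{theorem}

\begin{proof}
Suppose that the consistency is at most $1.05$, and let $s=100(q+1)$. Voter~$1$ has value $1$ for each of $a_1,\ldots,a_s$, voter~$2$ has value $1$ for each of $b_1,\ldots,b_s$, and all other values are $0$. Under accurate predictions, one of them, say voter~$1$, has expected value at least $1/2.1>0.476$. For some $j\in[s]$, the probability that $a_j$ wins, or that voter~$1$ is queried about $a_j$ or $b_j$, is at most $(q+1)/s=0.01$.

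Change her values for $a_j$ and $b_j$ to $3/4$ and $1/4$, respectively. By submitting her previous valuation, she obtains an expected value of at least $0.466$. If $b_j$ wins with probability $p$ when she is accurate, then her expected value is at most $1-3p/4$. Truthfulness thus implies $p\le0.712$. Candidate $b_j$ has welfare $5/4$ and every other candidate has welfare at most $1$, so the expected welfare is at most $1+p/4\le1.178$. As $1.25/1.178>1.06$, this is a contradiction.
\end{proof}

\end{document}
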